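# A Pythagorean proof of contraction and robustness preservation for reduced recurrent equilibrium networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction and robustness of a recurrent equilibrium network (REN) are certified by matrix inequalities in a positive definite matrix $P$. Shakib showed that these inequalities survive state reduction onto any subspace, with the same rate bound and robustness parameters, provided that the projection is weighted by $P$. His proof uses a block factorization, an intermediate matrix inequality, and a lemma obtained from two Schur complements. This article proves the full theorem without these steps. One step of the reduced network is one step of the original network followed by a $P$-orthogonal projection. This projection cannot lengthen the next state, and it changes no other term of the certificate. A single chain of scalar inequalities therefore settles contraction and robustness together.

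## I. INTRODUCTION

*Recurrent equilibrium networks* (RENs) [1] are learnable dynamical models in which a linear time-invariant (LTI) block is placed in feedback with static activation functions. Training delivers, along with the weights, a *certificate* $P\succ0$ for contraction or for an incremental integral quadratic constraint (IQC). If a trained REN has too many states for its intended use, one would like to remove states without losing these guarantees.

Shakib [2, Theorem 2] showed that this is always possible. For any reduction basis $V$ of full column rank, projecting with $W^\top=(V^\top PV)^{-1}V^\top P$ gives a REN certified by $V^\top PV$. The appendix of [2] contains the only proof of this theorem known to us.

Such projections have a longer history for LTI systems. Gugercin [3] weights the projection by the observability Gramian to retain stability. Knockaert *et al.* [4] use solutions of matrix inequalities to retain passivity and non-expansivity. Cheng [5, Theorem 1] treats $(Q,S,R)$-dissipativity in continuous time, where the reduced inequality follows from the original one by a congruence. That argument does not carry over verbatim to RENs, because in discrete time the state update enters the inequality quadratically.

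This article shortens the proof of Shakib's theorem by combining two existing ideas. The first is to read the certificate as a dissipation inequality [6], which is how it arises in [1]. The second is that a contraction followed by an orthogonal projection is still a contraction. This fact is familiar from approximate dynamic programming [7], and related norm arguments appear in discrete-time balanced truncation [8]. The article offers:

- **A short proof** of both parts of [2, Theorem 2] at once, with no auxiliary lemma, Schur complement, or reduced block matrix.
- **Two complements**, neither of which is used in that proof: no other left inverse of $V$ preserves the contraction condition for all RENs certified by $P$, and the fixed-point result [2, Theorem 4] follows in a few more lines.

Section II fixes the setting, and Section III states and proves the theorem. Section IV gives a small example, and Section V concludes.

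**Notation:** The tuple $(a,b,c)$ is the column vector obtained by stacking $a$, $b$, and $c$. The symbols $\succ$ and $\succeq$ refer to definiteness of symmetric matrices, and $\mathbb D_+$ is the set of diagonal matrices with positive diagonal. The Euclidean norm is $|\cdot|$, and $|x|_P^2:=x^\top Px$ for $P\succ0$. A star denotes conjugate transposition, and $\Delta$ denotes the difference of a signal between two solutions.

## II. RECURRENT EQUILIBRIUM NETWORKS

The material in this section is due to [1] and is written in the notation of [2].

### A. Model class

A REN with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, and neuron signals $v_t,w_t\in\mathbb R^q$ has the form

$$
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
=\underbrace{\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}}_{K}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}+\beta,
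\qquad w_t=\sigma(v_t).
\tag{1}
$$

Here $K$ holds the weights, $\beta$ holds the biases, and $\sigma$ acts entry by entry. The REN is *well-posed* if every pair $(x_t,u_t)$ determines exactly one $v_t$.

**Assumption 1.** All difference quotients of $\sigma:\mathbb R\to\mathbb R$ lie in $[0,1]$.

### B. Contracting and robust RENs

**Definition 1.** The REN is *contracting with rate* $\alpha\in(0,1)$ if there is $c>0$ such that any two solutions with the same input obey

$$
|\Delta x_t|\le c\,\alpha^t|\Delta x_0|\quad\text{for all }t.
\tag{2}
$$

**Definition 2.** Let $Q\preceq0$, $S\in\mathbb R^{m\times p}$, and $R=R^\top$. The REN is *robust for* $(Q,S,R)$ if there is a function $d\ge0$ with $d(a,a)=0$ such that any two solutions, with initial states $a$ and $b$, obey the incremental IQC

$$
\sum_{t=0}^T\left(\Delta y_t^\top Q\Delta y_t+2\Delta u_t^\top S\Delta y_t+\Delta u_t^\top R\Delta u_t\right)\ge-d(a,b)
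\quad\text{for all }T.
\tag{3}
$$

### C. Conditions for contraction and robustness

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, let $\bar\alpha\in(0,1]$, $P\succ0$, and $\Lambda\in\mathbb D_+$, and put $Y:=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$.*

*1) The REN (1) is well-posed and contracting with some rate $\alpha<\bar\alpha$ if*

$$
\begin{bmatrix}\bar\alpha^2P&-C_1^\top\Lambda\\-\Lambda C_1&Y\end{bmatrix}
-\begin{bmatrix}A^\top\\B_1^\top\end{bmatrix}P\begin{bmatrix}A&B_1\end{bmatrix}\succ0.
\tag{4}
$$

*2) It has these properties, and is also robust for a triple $(Q,S,R)$ as in Definition 2, if*

$$
\begin{aligned}
&\begin{bmatrix}
\bar\alpha^2P&-C_1^\top\Lambda&C_2^\top S^\top\\
-\Lambda C_1&Y&D_{21}^\top S^\top-\Lambda D_{12}\\
SC_2&SD_{21}-D_{12}^\top\Lambda&R+SD_{22}+D_{22}^\top S^\top
\end{bmatrix}\\
&\quad-\begin{bmatrix}A^\top\\B_1^\top\\B_2^\top\end{bmatrix}P\begin{bmatrix}A&B_1&B_2\end{bmatrix}
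+\begin{bmatrix}C_2^\top\\D_{21}^\top\\D_{22}^\top\end{bmatrix}Q\begin{bmatrix}C_2&D_{21}&D_{22}\end{bmatrix}\succ0.
\end{aligned}
\tag{5}
$$

As in [2], this result serves only to pass from (4) and (5) to properties of trajectories. It plays no part in showing that reduction preserves (4) and (5). The statement in [1] also takes $\sigma$ piecewise differentiable, which [2] omits. Appendix B confirms that the omission is harmless.

## III. STATE DIMENSION REDUCTION FOR RENS

Section III-A contains the theorem and its complete proof. Sections III-B and III-C contain the two complements.

### A. A short proof of contraction and robustness preservation

For $V,W\in\mathbb R^{n\times\hat n}$ with $W^\top V=I$, the *reduced-order REN* has the form (1) with the same $\sigma$ and with

$$
\hat K:=\operatorname{blkdiag}(W^\top,I_q,I_p)\,K\,\operatorname{blkdiag}(V,I_q,I_m),
\qquad
\hat\beta:=\operatorname{blkdiag}(W^\top,I_q,I_p)\,\beta.
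\tag{6}
$$

Given $P\succ0$ and $V$ of rank $\hat n$, the choice made in [2] is

$$
\hat P:=V^\top PV\succ0,\qquad W^\top:=\hat P^{-1}V^\top P.
\tag{7}
$$

**Theorem 2** ([2, Theorem 2]). *In the setting of Theorem 1, let $V\in\mathbb R^{n\times\hat n}$ be any matrix of rank $\hat n$, and define the reduced-order REN by (6) and (7).*

*1) If the REN (1) satisfies (4), then so does the reduced-order REN, with certificate $\hat P$ and the same $\Lambda$ and $\bar\alpha$.*

*2) If the REN (1) satisfies (5), then so does the reduced-order REN, with certificate $\hat P$ and the same $\Lambda$, $\bar\alpha$, and $(Q,S,R)$.*

*By Theorem 1, the reduced-order REN is thus well-posed and contracting in both cases, and robust for $(Q,S,R)$ in the second.*

*Proof.* For item 1), set $u=0$ and $(Q,S,R)=0$ throughout.

For arbitrary vectors $x,w,u$, write $(z,v,y):=K(x,w,u)$. In the quadratic form of (4) or (5), the terms containing $\Lambda$ add up to $2w^\top\Lambda(w-C_1x-D_{11}w-D_{12}u)$, and those containing $S$ add up to $2u^\top S(C_2x+D_{21}w+D_{22}u)$. So, for a REN of any order, the matrix inequality says exactly that

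$$
|z|_P^2<\bar\alpha^2|x|_P^2+s\qquad\text{for all }(x,w,u)\ne0,
\tag{8}
$$

where $s:=2w^\top\Lambda(w-v)+y^\top Qy+2u^\top Sy+u^\top Ru$.

Take $(\hat x,w,u)\neq0$ and put $x:=V\hat x$, so that $(x,w,u)\ne0$. By (6), $\hat K(\hat x,w,u)=(\hat z,v,y)$ with $\hat z:=W^\top z$. Hence both networks have the same $s$. By (7), $V^\top P(z-V\hat z)=0$, so Pythagoras' theorem gives $|z|_P^2=|V\hat z|_P^2+|z-V\hat z|_P^2$. Therefore

$$
|\hat z|_{\hat P}^2=|V\hat z|_P^2\;\le\;|z|_P^2\;<\;\bar\alpha^2|V\hat x|_P^2+s=\bar\alpha^2|\hat x|_{\hat P}^2+s,
\tag{9}
$$

which is (8) for the reduced-order REN. $\blacksquare$

**Remark 1** (Comparison with [2]). The original proof has three stages:

- It proves $P\succeq PV\hat P^{-1}V^\top P$ by a Schur complement, a block factorization, and a second Schur complement.
- It writes out the reduced version of (5) and factors $\operatorname{blkdiag}(V,I,I)$ out of each term.
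- It introduces an intermediate full-size inequality and compares it with (5).

Item 1) is omitted there as analogous. The first inequality in (9) has the same content as the first stage, but it is immediate once (7) is read as an orthogonality relation. The other two stages disappear, since $s$ involves only signals that the reduction leaves unchanged. The one computation left is the collection of terms leading to (8).

**Remark 2** (Other models). The chain (9) uses neither the form of $s$ nor the linearity of $K$. Suppose that a system $x_{t+1}=f(x_t,u_t)$, $y_t=g(x_t,u_t)$ satisfies

$$
|\Delta x_{t+1}|_P^2\le\alpha^2|\Delta x_t|_P^2+s(\Delta u_t,\Delta y_t)
$$

for all pairs of solutions, where $s$ is any function. Applied to increments, with $\le$ in place of $<$, the chain gives the same inequality with $\hat P$ for $\hat x_{t+1}=W^\top f(V\hat x_t,u_t)$, $\hat y_t=g(V\hat x_t,u_t)$.

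### B. Necessity of the orthogonal projection

The proof uses one property of the projection $VW^\top$, namely that it does not increase $|\cdot|_P$. Every other projection onto the range of $V$ lengthens some vector, and the conclusion then fails for some REN.

**Proposition 1.** *Fix $P\succ0$, $\bar\alpha\in(0,1]$, and $V$ of rank $\hat n$. Let $W$ satisfy $W^\top V=I$ but differ from (7). Then there is a REN satisfying (4) with $P$ and $\bar\alpha$ whose reduction (6) does not satisfy (4) with $\bar\alpha$ for any certificate and any $\Lambda$.*

*Proof.* See Appendix A. $\blacksquare$

### C. Fixed points of the iterative algorithm

Partition $K=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ and put $H(\tau):=C(\tau I-A)^{-1}B+D$. Define $\hat A$, $\hat B$, and $\hat H$ likewise from $\hat K$.

Algorithm 1 of [2] selects $V$ from shifts $\tau_k$, which lie outside the spectrum of $A$, and directions $r_k$, for $k=1,\dots,\hat n$. It takes a real $V$ whose complex column span contains each $(\tau_kI-A)^{-1}Br_k$, and reduces by (6) and (7). It then diagonalizes $\hat A=X\operatorname{diag}(\hat\lambda_k)X^{-1}$ and replaces $(\tau_k,r_k)$ by $(1/\hat\lambda_k^*,\hat b_k^*)$, where $\hat b_k$ is row $k$ of $X^{-1}\hat B$.

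**Corollary 1** ([2, Theorem 4]). *In the setting of Theorem 1, let the REN satisfy (4) or (5). Consider a fixed point of this iteration at which $V$ has rank $\hat n$ and $\hat A$ has distinct eigenvalues. Then the reduced-order REN satisfies the same condition with certificate $V^\top PV$, and it meets the right tangential conditions necessary for $h_2$-optimality:*

$$
H(1/\hat\lambda_k^*)\,\hat b_k^*=\hat H(1/\hat\lambda_k^*)\,\hat b_k^*,\qquad k=1,\dots,\hat n.
\tag{10}
$$

*Proof.* The first claim is Theorem 2. The leading block of the reduced inequality gives $\hat A^\top\hat P\hat A\prec\hat P$. Thus $|\hat\lambda_j|<1<|\tau_k|$ for all $j,k$, and $\tau_kI-\hat A$ is invertible. Choose $\xi$ with $(\tau_kI-A)V\xi=Br_k$. Multiplying by $W^\top$ gives $(\tau_kI-\hat A)\xi=\hat Br_k$, so both sides of (10) equal $CV\xi+Dr_k$. $\blacksquare$

## IV. NUMERICAL EXAMPLE

Take $n=2$, $q=m=p=1$, $\sigma=\tanh$, and $\beta=0$, with weights given by

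$$
z_1=3x_2,\qquad z_2=\tfrac18(w+u),\qquad v=y=\tfrac12x_1,
$$

where subscripts now denote components. Let $P=\operatorname{diag}(1,16)$, $\Lambda=\bar\alpha=1$, and $(Q,S,R)=(-1,0,1)$. The right side of (8) exceeds the left side by

$$
\left(\tfrac12x_1-w\right)^2+\tfrac12x_1^2+7x_2^2+\tfrac14(w+u)^2+\tfrac12(w-u)^2,
$$

which is positive definite. So this REN is contracting and has incremental $\ell_2$-gain at most one.

For $V=(1,1)$, formula (7) gives $\hat P=17$ and $W=\frac1{17}(1,16)$, hence $\hat z=\frac1{17}(3\hat x+2w+2u)$. The Pythagorean step in (9) reads

$$
|z|_P^2-17\hat z^2=\tfrac{16}{17}(z_1-z_2)^2\ge0,
$$

and both guarantees carry over. The Euclidean choice $W=\frac12(1,1)$ instead gives $\hat z=\frac32\hat x+\frac1{16}(w+u)$. With zero input, every nonzero solution of that model diverges from the equilibrium at the origin.

## V. CONCLUSIONS

The conditions (4) and (5) bound the $P$-norm of the next state in terms of the current state and the remaining signals. The reduction of [2] restricts the current state to a subspace, keeps the remaining signals, and projects the next state $P$-orthogonally. Preservation of contraction and robustness is therefore a direct consequence of Pythagoras' theorem. The argument concerns the certificates only and gives no bound on the approximation error.

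## APPENDIX

### A. Proof of Proposition 1

If $V^\top P$ vanished on $\ker W^\top$, then $V^\top P(I-VW^\top)=0$, which is (7). Hence there are $e\in\ker W^\top$ and $a=V\hat a$ with $|e|_P=|a|_P=1$ and $c:=a^\top Pe\ne0$. The vector $b:=a-ce$ satisfies $|b|_P^2=1-c^2<1$ and $W^\top b=\hat a$.

Let $A:=\bar\alpha\,b\,a^\top P$, set all other weights to zero, and take $\Lambda=I$. By the Cauchy–Schwarz inequality, $|Ax|_P\le\bar\alpha|b|_P|x|_P$, so (4) holds. However, $W^\top AV\hat a=\bar\alpha\hat a$. At $(\hat a,0,0)$, the two sides of the reduced version of (8) are thus equal for every certificate and every $\Lambda$. $\blacksquare$

### B. Theorem 1 without differentiability

The second diagonal block of (4) or (5) gives $Y\succ0$. By Assumption 1, increments of $\sigma$ have the form $\Delta w=J\Delta v$ with $J$ diagonal and $0\preceq J\preceq I$. Hence $\Delta w^\top\Lambda(\Delta w-\Delta v)\le0$.

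For any such $J$, if $h=D_{11}Jh$, then $e:=Jh$ satisfies $e^\top Ye=2e^\top\Lambda(e-h)\le0$, so $e=0$ and $h=0$. The matrices $I-D_{11}J$ are therefore invertible, and by compactness their inverses are uniformly bounded. It follows that the continuous map $v\mapsto v-D_{11}\sigma(v)$ is injective with closed range. Its range is open by invariance of domain, so the map is bijective and the REN is well-posed.

The strict matrix inequality persists when $\bar\alpha$ is replaced by a slightly smaller $\alpha$. Applying (8) to increments and dropping the nonpositive $\Lambda$-term gives

$$
|\Delta x_{t+1}|_P^2\le\alpha^2|\Delta x_t|_P^2+\Delta y_t^\top Q\Delta y_t+2\Delta u_t^\top S\Delta y_t+\Delta u_t^\top R\Delta u_t,
$$

with $\Delta u=0$ and $(Q,S,R)=0$ in the case of (4). For equal inputs this yields (2), since $Q\preceq0$. In the case of (5), summing over $t$ yields (3) with $d(a,b)=|a-b|_P^2$. $\blacksquare$
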